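# The best log-concave prior for Gaussian data: code length and estimation error up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector in a known compact set $K\subset\mathbb R^n$ is observed in white Gaussian noise of known level. We determine what the best log-concave prior can achieve, to within powers of $\log(3n+\operatorname{diam}K)$. For every $K$ we give a geometric formula for the least worst-case redundancy of the Bayesian code. For every symmetric convex $K$ we give formulas for the least worst-case squared error of the posterior mean and of a posterior draw. All three formulas use the Gaussian width that remains after a subspace has been removed from $K$. It follows that, up to the same logarithms, no log-concave prior lowers the best redundancy of Gaussian priors below its $3/5$ power, and this exponent is attained.

## 1. Introduction

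### 1.1. Recovering a sparse signal from Gaussian noise

Bayesian wavelet denoising places a prior on the coefficients of the signal. The marginal density then supplies a code length, and the posterior supplies an estimate.

Fossgaard [Fos05] develops this programme in a parameterization invariant form. He gives conditions under which the minimizer of an invariant objective is close to the posterior mean. He also shows that with Jeffreys' prior his code length agrees, up to a constant, with the normalized maximum likelihood (NML) code length of [Ris96]. Convexity of the objective is his sufficient condition for the estimator to exist. His algorithm nevertheless uses two non-convex ingredients: a search over supports, and generalized Gaussian priors whose fitted shape is usually below one.

This raises the question of how much a single log-concave prior can do. Such priors include Gaussian, Laplace and total variation priors, and Jeffreys' prior on a convex model. Their posteriors can be maximized and sampled by convex methods.

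### 1.2. Code lengths, priors and convexity

For unrestricted procedures the theory is geometric. Local entropy gives the minimax risk over a convex set [Ney23], and entropy and Gaussian width give the minimax redundancy and the NML code length [Mou23]. Gaussian priors lead to linear estimators, whose limits are classical [DLM90]. Those limits also bound the posterior contraction of all Gaussian priors over Besov bodies [AW21].

For log-concave priors, the results we know concern particular families. Laplace priors beat Gaussian priors on some Besov bodies [ADH21, AW21]. The Lasso posterior contracts too slowly around sparse vectors [CSV15]. The uniform prior on an ellipsoid can have a polynomially suboptimal posterior mean [Ney25, Appendix F]. These results leave open what some other log-concave prior could do.

### 1.3. Connecting log-concave priors to the geometry of the signal class

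We optimize over all log-concave priors, separately for each signal class. Roughly, a prior with variance $\sigma^2\le1$ in $k$ directions pays $k\sigma^4$ in code length and in the error of its posterior mean, and $k\sigma^2$ in the error of a draw. In return it resolves the signal in those directions as well as convex least squares would at noise level $1/\sigma$. The theorems below make this trade-off precise and show that it cannot be improved.

### 1.4. Organization of the paper

Section 2 states and proves the two main theorems, and Section 3 applies them. Appendix A lists the cited results, labelled (A1)–(A8). Two auxiliary propositions are proved in Appendices B and C.

## 2. Development of a minimax theory for log-concave priors

### 2.1. The problem and the data model

We observe
$$X=\theta+Z,\qquad Z\sim N(0,I_n),\qquad \theta\in K,$$
where $K$ is nonempty and compact. Write $B$ for the Euclidean unit ball, $D$ for relative entropy, and
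$$\ell=\log(3n+\operatorname{diam}K).$$
The letters $c,C$ denote positive universal constants.

A prior $\pi$ has marginal $m_\pi$, posterior $\pi(\cdot|x)$ and posterior mean $\delta(x)$. Define
$$\begin{aligned}
\mathcal L(K)&=\inf_\pi\sup_{\theta\in K}D\big(N(\theta,I)\,\|\,m_\pi\big),\\
\mathcal R(K)&=\inf_\pi\sup_{\theta\in K}E|\delta(X)-\theta|^2,\\
\mathcal P(K)&=\inf_\pi\sup_{\theta\in K}E\int|v-\theta|^2\,\pi(dv|X).
\end{aligned}$$
The infima run over all log-concave probability measures on $\mathbb R^n$. These need not be product measures or be supported in $K$, and they may live on an affine subspace. The first quantity is the redundancy, that is, the expected excess code length.

### 2.2. The residual width

Let $G$ be a standard Gaussian vector. For compact $T$ put $h_T(u)=\max_{t\in T}\langle u,t\rangle$ and $w(T)=Eh_T(G)$.

**Definition 2.1.** The *residual width* of a compact set $A$ is
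$$\omega_k(A,\varepsilon)=\inf\{w(T):\ A\subset F+T+\varepsilon B\},$$
where $T$ is compact and $F$ is a linear subspace of dimension at most $k$. For $\beta\in\{\frac14,\frac12\}$ put
$$\begin{aligned}
g(K)&=\inf\big\{r\ge1:\ \omega_k(K,\sqrt r)\le r\,(r/k)^{1/4}\text{ for all }k\ge r\big\},\\
r_\beta(K)&=\inf\big\{r\ge1:\ \omega_k(K\cap\rho B,\sqrt r)\le\rho\sqrt r\,(r/k)^{\beta}\text{ for all }k\ge r,\ \rho>0\big\}.
\end{aligned}$$

We use $r_\beta$ only for symmetric convex $K$. Both conditions weaken as $r$ grows, and both hold at $r=n$.

### 2.3. The main theorems

**Theorem 2.1 (Code length).** For every nonempty compact $K\subset\mathbb R^n$,
$$c\,\ell^{-3}g(K)\le1+\mathcal L(K)\le C\ell\,g(K).$$

**Theorem 2.2 (Posterior mean and posterior draw).** For every compact convex $K=-K\subset\mathbb R^n$,
$$\begin{aligned}
c\,\ell^{-7}r_{1/4}(K)&\le1+\mathcal R(K)\le C\ell^4r_{1/4}(K),\\
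c\,\ell^{-7}r_{1/2}(K)&\le1+\mathcal P(K)\le C\ell^4r_{1/2}(K).
\end{aligned}$$

#### Comments on Theorems 2.1 and 2.2

1. The symmetry $K=-K$ is the only one assumed. No basis is distinguished.
2. Code length depends on a global width, and estimation error on local widths. Section 3.3 shows that the two can differ by a power of $n$.
3. All upper bounds are attained by priors of the form
$$\pi\propto e^{-V},\qquad V(v)=\tfrac12\min_{t\in K'}\langle\Sigma^{-1}(v-t),v-t\rangle,\tag{1}$$
with $K'$ compact and convex and $\Sigma\succ0$. This is the NML density of the Gaussian model with means in $K'$ and covariance $\Sigma$, used here as a prior.

### 2.4. Outline of the strategy

For the upper bounds we turn the subspaces of Definition 2.1 into the matrix $\Sigma$. In Theorem 2.2 we must also assemble unrelated approximations of the sets $K\cap\rho B$ into one convex set $K'$. A posterior draw is then analysed as a least squares estimate under inflated noise.

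For the lower bounds we show that good performance leaves the prior, or one fixed posterior, with few directions of large variance. Log-concavity limits how its mean can move in the remaining directions.

### 2.5. From subspaces to a covariance

**Proposition 2.1.** Let $r\ge1$, and let $b\ge0$ be the least integer with $2^br\ge n$. Suppose that compact sets $A_1,\dots,A_J$ and numbers $a_i>0$ satisfy $\omega_k(A_i,\sqrt r)\le a_i(r/k)^\beta$ for all $k\ge r$. Then there are mutually orthogonal projections $P_0,\dots,P_b$ with sum $I$, and compact sets $T_{ij}\subset\operatorname{range}P_j$ for $j\ge1$, such that
$$\operatorname{rank}P_j\le2^{j+1}Jr,\qquad P_jA_i\subset T_{ij}+\sqrt r\,P_jB,\qquad w(T_{ij})\le4a_i2^{-\beta j}.$$

*Proof.* For $0\le j<b$ choose $A_i\subset F_{ij}+S_{ij}+\sqrt rB$ with $\dim F_{ij}\le2^jr$ and $w(S_{ij})\le2a_i2^{-\beta j}$. Let $E_j$ be the span of all $F_{ij'}$ with $j'\le j$. Put $E_{-1}=0$ and $E_b=\mathbb R^n$. Let $P_j$ project onto $E_j\cap E_{j-1}^\perp$, and take $T_{ij}=P_jS_{i,j-1}$. The claims follow because $P_j$ annihilates $F_{i,j-1}$ and projections do not increase width. ∎

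With these projections we set
$$\Sigma=\sigma_0^2P_0+\sum_{j=1}^b4^{-\beta j}P_j.\tag{2}$$

*Proof of the upper bound in Theorem 2.1.* Apply Proposition 2.1 with $r=2g(K)$, $\beta=\frac14$, $J=1$, $A_1=K$ and $a_1=r$. Fix $\theta_0\in K$ and take
$$\sigma_0=1+\operatorname{diam}K,\qquad K'=\operatorname{conv}\Big(P_0\theta_0+\sum_{j\ge1}T_{1j}\Big).$$
Then $w(\Sigma^{-1/2}K')\le4br$. By (A6), the prior (1) dominates $e^{-4br}N(t,\Sigma)$ for every $t\in K'$. Hence $m_\pi\ge e^{-4br}N(t,I+\Sigma)$.

If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\Sigma$, then
$$2D\big(N(\theta,I)\|N(t,I+\Sigma)\big)\le\langle(I+\Sigma)^{-1}(\theta-t),\theta-t\rangle+\sum_i\min\{\lambda_i^2,\log(1+\lambda_i)\}.\tag{3}$$
For $\theta\in K$ choose $t\in K'$ with $|P_j(\theta-t)|\le\sqrt r$ for all $j\ge1$. The right side of (3) is then at most $1+br+2r\log(1+\sigma_0^2)+2br$. Since $b\le C\ell$, the redundancy is at most $C\ell r$. ∎

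### 2.6. A convex replacement for the signal class

**Proposition 2.2.** Let $\eta>0$, $J\ge1$ and $\rho_i=2^i\eta$. Let $K\subset\rho_JB$ and $T_1,\dots,T_J$ be compact, convex and symmetric, with $K\cap\rho_iB\subset T_i+\eta B$. Put $T=\sum_iT_i/\rho_i$. Then there is a nonempty compact convex set $K'$ with the following property. For all $t\in K'$ and $\theta\in K$, some $t'\in K'$ satisfies
$$|t'-\theta|\le4J\eta,\qquad t-t'\in36\,(|t-\theta|+3J\eta)\,T.\tag{4}$$

*Proof.* Put $A_i=K\cap\rho_iB$ for $0\le i\le J$. Call $(s_0,\dots,s_J)\in K^{J+1}$ a *chain* if $s_J=0$ and $|s_i-s_0|\le\rho_i$ for all $i$. Its increments $y_i=s_{i-1}-s_i$ lie in $2A_i$ and have sum $s_0$. Define
$$K'=\Big\{\sum_{i=1}^Jt_i:\ t_i\in3T_i\text{ and }|t_i-y_i|\le3\eta\text{ for all }i,\text{ for some chain}\Big\}.$$
This set contains $0$ and is a linear image of a compact convex set.

Take $t=\sum t_i\in K'$ with its chain, and put $d=|s_0-\theta|$. Since $|t-s_0|\le3J\eta$, we have $d\le|t-\theta|+3J\eta$. If $d<\eta$, take $t'=t$.

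Otherwise put $s'_0=\theta$, and for $i\ge1$ let $s'_i$ be the point of $\theta+\rho_iB$ nearest to $s_i$. It lies on the segment $[\theta,s_i]\subset K$, and $s'_J=0$. Thus $(s'_i)$ is a chain, with increments $y'_i$.

For $i\ge1$ we have $|s_i-\theta|\le\rho_i+d$. So $s'_i-s_i$ has length at most $d$ and equals $\theta-s_i$ times a factor in $[0,d/\rho_i]$. Consequently
$$s'_i-s_i\in(2d/\rho_i)A_i.$$
This also holds for $i=0$, because $d\ge\rho_0$. It follows that $y'_i-y_i\in(6d/\rho_i)A_i$.

Put $\kappa_i=\min\{1,6d/\rho_i\}$. The point $y_i+(y'_i-y_i)/\kappa_i$ lies in $3A_i$; when $\kappa_i=1$ it is just $y'_i$. Choose $u_i\in3T_i$ within $3\eta$ of this point and set
$$t'_i=(1-\kappa_i)t_i+\kappa_iu_i.$$
Then $t'_i\in3T_i$ and $|t'_i-y'_i|\le3\eta$. Hence $t'=\sum t'_i$ belongs to $K'$ and is within $3J\eta$ of $\theta$. Finally $t_i-t'_i\in6\kappa_iT_i\subset36\,d\,T_i/\rho_i$, and summation gives (4). ∎

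### 2.7. The posterior under the constructed prior

*Proof of the upper bounds in Theorem 2.2.* Take $r=2r_\beta(K)$, with $b$ as in Proposition 2.1. Put $\eta=\sqrt{(b+1)r}$ and $\rho_i=2^i\eta$, and let $J\ge1$ be least with $K\subset\rho_JB$. Both $b$ and $J$ are at most $C\ell$.

Apply Proposition 2.1 to $A_i=K\cap\rho_iB$ with $a_i=\rho_i\sqrt r$. Taking $\sigma_0=1$ in (2) gives
$$\Sigma\preceq I,\qquad\operatorname{tr}\Sigma^{1/(2\beta)}\le C\ell^2r.\tag{5}$$
Let $S_i=P_0A_i+\sum_{j\ge1}T_{ij}$ and $T_i=\frac12\operatorname{conv}(S_i-S_i)$. By orthogonality $A_i\subset S_i+\eta B$, and by symmetry $A_i\subset T_i+\eta B$. Moreover
$$w(\Sigma^{-1/2}T_i)\le\rho_i\sqrt{2Jr}+4b\rho_i\sqrt r.$$
Proposition 2.2 therefore provides $K'$ and $T$ with
$$w(\Sigma^{-1/2}T)\le C\ell^2\sqrt r.\tag{6}$$

Use the prior (1). Fix $\theta\in K$, let $v$ be a posterior draw given $X$, and let $t\in K'$ be the minimizer in (1). The gradient $p=\nabla V(v)=\Sigma^{-1}(v-t)$ satisfies
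$$\langle p,t-t'\rangle\ge0\quad\text{for all }t'\in K'.\tag{7}$$

Let $W(v)=V(v)+|X-v|^2/2$ and $\zeta=\nabla W(v)$. Using the same $t$ as a competitor in (1) gives
$$W(v-u)\le W(v)-\langle\zeta,u\rangle+\tfrac12\langle(I+\Sigma^{-1})u,u\rangle.$$
Exponentiating and integrating over $v$, we obtain
$$E[e^{\langle u,\zeta\rangle}|X]\le e^{\langle(I+\Sigma^{-1})u,u\rangle/2}.$$
This bound on the score of a smooth potential is known; see [AC24]. It implies $E[\zeta|X]=0$.

Put $M=(I+\Sigma)^{-1}$ and $\xi=M(\zeta+Z)$. Since $M(2I+\Sigma^{-1})M\preceq\Sigma^{-1}$, the vector $\Sigma^{1/2}\xi$ is subgaussian. The identities $\zeta=p+v-X$ and $v=t+\Sigma p$ yield
$$p=\xi-M(t-\theta),\qquad v-\theta=M(t-\theta)+\Sigma\xi.\tag{8}$$

Insert into (7) the point $t'$ of (4). With $d=|t-\theta|$, and using $\frac12I\preceq M\preceq I$,
$$\tfrac12d^2-4J\eta\,d\le\langle M(t-\theta),t-t'\rangle\le\langle\xi,t-t'\rangle\le36(d+3J\eta)\,h_T(\xi).$$
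Thus $d\le C(J\eta+h_T(\xi))$. By (A5) and (6), $Ed^2\le C\ell^4r$.

Finally, $E|\Sigma\xi|^2\le\operatorname{tr}\Sigma$ and $E[\xi|X]=MZ$. So (8) gives
$$E|v-\theta|^2\le2Ed^2+2\operatorname{tr}\Sigma,\qquad E|\delta(X)-\theta|^2\le2Ed^2+2\operatorname{tr}\Sigma^2.$$
Apply (5) with $\beta=\frac12$ and $\beta=\frac14$, respectively. ∎

### 2.8. The lower bounds

We need two facts about log-concave measures.

**Proposition 2.3.** Let $\mu$ be a log-concave probability measure on $\mathbb R^n$ with covariance at most $\sigma^2I$, and let $q\ge1$. Let $\nu_1,\dots,\nu_N$ be probability measures with means $v_j$, where $D(\nu_j\|\mu)\le q$ and $\log N\le q$. Then
$$w(\{v_1,\dots,v_N\})\le C\sigma q\log^3(3nq).$$

*Proof.* See Appendix B. ∎

A bound of this kind, with a better logarithm, also follows from the covering estimate for centroid bodies in the recent preprint [RH27, Theorem 7.1]. Our proof does not use that estimate.

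**Proposition 2.4.** For a log-concave prior, the posterior covariance $A(x)=\nabla\delta(x)$ satisfies $0\preceq A(x)\preceq I$ and
$$E\operatorname{tr}A(Z)^2\le13\,E|\delta(Z)|^2.$$

*Proof.* See Appendix C. ∎

*Proof of the lower bound in Theorem 2.1.* Suppose $\pi$ has redundancy at most $r\ge1$ on $K$. We show $g(K)\le C\ell^3r$, and may assume $r\le n$.

*Step 1: a small net.* Let $S$ be a maximal $8\sqrt r$-separated subset of $K$. We claim $|S|\le4e^{2r}$. Otherwise draw $\theta$ uniformly from $N=\lfloor4e^{2r}\rfloor+1$ points of $S$. Its mutual information with $X$ is at most $r$. Nearest point decoding errs with probability at most $Ne^{-8r}\le\frac12$. Fano's inequality gives $N\le4e^{2r}$, a contradiction.

*Step 2: each signal is nearly a mean.* For $\theta\in K$ draw $X\sim N(\theta,I)$ and then $v\sim\pi(\cdot|X)$. The law of $(X,v)$ has relative entropy at most $r$ with respect to the Bayesian joint law. Under the latter, $v\sim\pi$ and $X-v$ is standard Gaussian. By data processing and (A8), the law $\nu_\theta$ of $v$ and its mean $v_\theta$ satisfy
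$$D(\nu_\theta\|\pi)\le r,\qquad|v_\theta-\theta|\le\sqrt{2r}.$$

*Step 3: few directions have large variance.* Let $0<\sigma\le1$. Let $F$ be spanned by the eigenvectors of $\operatorname{Cov}\pi$ with eigenvalue above $\sigma^2$, and suppose $d=\dim F\ge1$. Fix $\theta_0\in K$ and let $U=P_F(v-\theta_0)$ with $v\sim\pi$. By (A4) there is a universal $c_0\in(0,1]$ with
$$\Pr(|U|^2\le c_0\sigma^2d)\le e^{-d}.$$
Put $\lambda=c_0\sigma^2/2$ and apply (A8) to the function $-\lambda|P_F(x-\theta_0)|^2/2$. This gives
$$r\ge-\frac{\lambda d}2+\frac d2\log(1+\lambda)-\log Ee^{-\lambda|U|^2/(2+2\lambda)}\ge-\frac{\lambda^2d}4-\log\big(2e^{-\lambda^2d/2}\big).$$
Hence $\dim F\le Cr/\sigma^4$.

*Step 4: conclusion.* Let $q=C_1r$ with $C_1$ large. For $k\ge q$ take $\sigma=(q/k)^{1/4}$, so that $\dim F\le k$. Let $P$ project onto $F^\perp$ and put $T=\{Pv_\theta:\theta\in S\}$. Then $K\subset F+T+10\sqrt rB$. Proposition 2.3, applied to the images of $\pi$ and $\nu_\theta$ under $P$, gives $w(T)\le C\ell^3q(q/k)^{1/4}$. Thus $g(K)\le C\ell^3r$. ∎

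For symmetric convex $K$, let $H(\varepsilon)$ be the logarithm of the least number of balls of radius $\varepsilon$ that cover $K\cap4\varepsilon B$. By convexity $H$ is nonincreasing.

A subset of $K$ of diameter at most $d$, where $d\ge8\varepsilon$, lies in a translate of $2(K\cap\frac d2B)$. It therefore splits into at most $e^{H(\varepsilon)}$ sets of diameter at most $d/2$. Iteration shows that for $\varepsilon\ge1$,
$$\text{every subset of }K\text{ contains an }8\varepsilon\text{-net with at most }e^{C\ell H(\varepsilon)}\text{ points.}\tag{9}$$

*Proof of the lower bounds in Theorem 2.2.* Suppose the posterior mean (if $\beta=\frac14$) or a posterior draw (if $\beta=\frac12$) has mean squared error at most $r\ge1$ on $K$. Again we may assume $r\le n$. In both cases $\delta$ has risk at most $r$. Also
$$E\operatorname{tr}A(Z)^{1/(2\beta)}\le13r.$$
For $\beta=\frac14$ this is Proposition 2.4. For $\beta=\frac12$ it follows from the error of a draw at $\theta=0$.

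*Step 1: a small net.* Put $\varepsilon=4\sqrt r$, and draw $\theta$ uniformly from a maximal $\varepsilon$-separated subset of $K\cap4\varepsilon B$. Rounding $\delta(X)$ recovers $\theta$ with probability at least $\frac34$, and the mutual information is at most $8\varepsilon^2$. Fano's inequality gives $H(\varepsilon)\le Cr$. By (9), $K$ contains a $32\sqrt r$-net $S\ni0$ with $\log|S|\le C\ell r$.

*Step 2: one noise vector for the whole net.* Each function $z\mapsto|\delta(\theta+z)-\theta|$ is $1$-Lipschitz. By Gaussian concentration,
$$E\max_{\theta\in S}|\delta(\theta+Z)-\theta|\le\sqrt r+\sqrt{2\log|S|}.$$
Let $q=C_1\ell r$ with $C_1$ large, so that $S$ is a $\sqrt q$-net and $\log|S|\le q$. By Markov's inequality there is a $z$ for which $\Delta(\theta)=\delta(\theta+z)-\delta(z)$ satisfies
$$|\Delta(\theta)-\theta|\le\sqrt q\quad(\theta\in S),\qquad\operatorname{tr}A(z)^{1/(2\beta)}\le q.\tag{10}$$

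*Step 3: interpolation between posteriors.* Put $\mu=\pi(\cdot|z)$ and $\mu_\theta=\pi(\cdot|z+\theta)$. The second measure is an exponential tilt of the first, so
$$D(\mu_\theta\|\mu)=\int_0^1s\,\langle A(z+s\theta)\theta,\theta\rangle\,ds\le\tfrac12|\theta|^2.$$
For $\theta\in S$, the Wasserstein distance satisfies
$$W_2^2(\mu,\mu_\theta)\ge|\Delta(\theta)|^2\ge|\theta|^2-2|\theta|\sqrt q.$$
Let $\nu_\theta$ be the displacement interpolant from $\mu$ to $\mu_\theta$ at time $s$. Its mean is $\delta(z)+s\Delta(\theta)$. By (A2) with $\kappa=1$,
$$D(\nu_\theta\|\mu)\le\tfrac12s^2|\theta|^2+s|\theta|\sqrt q.$$
Given $\rho\ge\sqrt q$, choose $s=\sqrt q/(4\rho)$. Then $D(\nu_\theta\|\mu)\le q$ for all $\theta\in S\cap2\rho B$.

*Step 4: conclusion.* For $k\ge q$ put $\sigma=(q/k)^\beta$. Let $F$ be spanned by the eigenvectors of $A(z)$ with eigenvalue above $\sigma^2$. By (10), $\dim F\le k$. Let $P$ project onto $F^\perp$ and put $T=P\Delta(S\cap2\rho B)$. Then
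$$K\cap\rho B\subset F+T+2\sqrt qB.$$
Proposition 2.3, applied to the images of $\mu$ and $\nu_\theta$ under $P$, gives $s\,w(T)\le C\sigma q\ell^3$. That is,
$$w(T)\le C\ell^3\rho\sqrt q\,(q/k)^\beta.$$
For $\rho<\sqrt q$ we may take $T=\{0\}$. Hence $r_\beta(K)\le C\ell^6q\le C\ell^7r$. ∎

## 3. Applying the theorems

### 3.1. Log-concave versus Gaussian priors and the NML code

Let $\mathcal L_G(K)$ be defined like $\mathcal L(K)$, but with Gaussian priors only.

**Corollary 3.1.** For every nonempty compact $K$,
$$\mathcal L_G(K)\le C\ell^6\,(1+\mathcal L(K))^{5/3}.$$
The exponent $5/3$ cannot be lowered, whatever fixed power of $\ell$ is allowed.

*Proof.* Take $r=2g(K)$ and $k=r^{5/3}$. Then $K\subset F+T+\sqrt rB$ with $\dim F\le k$ and $w(T)\le2r^{5/6}$. Since $\operatorname{diam}T\le\sqrt{2\pi}\,w(T)$, the set $K$ lies within $Cr^{5/6}$ of $\theta_0+F$ for any $\theta_0\in K$. By (3), the prior $N(\theta_0,(1+\operatorname{diam}K)^2P_F)$ has redundancy at most $C\ell r^{5/3}$. Theorem 2.1 now gives the inequality.

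For sharpness take $K_0=\{\theta:\|\theta\|_1\le\sqrt n\}$. If $\theta$ is uniform on its vertices, $X$ has covariance $2I$. Hence $\mathcal L_G(K_0)\ge\frac n2\log2$. On the other hand $w(K_0)\le\sqrt{2n\log2n}$. Taking $T=K_0$ for $k<n$ in Definition 2.1 gives $g(K_0)\le C\ell n^{3/5}$. ∎

Thus $\mathcal L(K_0)$ is $n^{3/5}$ up to logarithms. By (A6), the NML code for $K_0$ has regret at most $\sqrt{2n\log2n}$. The agreement between Bayesian and NML code lengths, found in [Fos05] on a selected subspace, therefore fails on this convex model for every log-concave prior.

### 3.2. Signal classes with many symmetries

**Corollary 3.2.** Let $K=-K$ be compact and convex, and invariant under a compact group of orthogonal maps acting irreducibly on $\mathbb R^n$. Put
$$s_\beta=\inf\{r\ge1:\ H(\sqrt r)\le r\,(r/n)^{2\beta}\}.$$
Then $c\,s_\beta\le r_\beta(K)\le C\ell s_\beta$.

*Proof.* Let $r>s_\beta$. By (9), $K\cap\rho B$ contains an $8\sqrt r$-net of width at most $C\rho\sqrt{\ell r}\,(r/n)^\beta$. Since $\omega_k=0$ for $k\ge n$, the upper bound follows.

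Now let $r>r_\beta(K)$. As $H\le n\log9$, we have $s_\beta\le3n$, so we may assume $r\le n/2$. Put $\varepsilon=a\sqrt r$ for a large constant $a$. Take a maximal $\varepsilon$-separated set $\{\theta_j\}\subset K\cap4\varepsilon B$, with $e^m\ge e^{H(\varepsilon)}$ points.

Let $O$ be Haar distributed in the group, independently of $G$, and let $j^*$ maximize $\langle G,O\theta_j\rangle$. Put $\Theta=O\theta_{j^*}$ and $Y=E[G|O,j^*]$. Sudakov's inequality and (A8) give
$$E\langle Y,\Theta\rangle\ge c\varepsilon\sqrt m,\qquad E|Y|^2\le2m.$$
The symmetric part of $E[\Theta Y^{\mathsf T}]$ commutes with the group, so it is a multiple of $I$.

Suppose $K\cap4\varepsilon B\subset F+T+\sqrt rB$ with $\dim F\le n/2$, and let $P$ project onto $F^\perp$. Then
$$\tfrac12c\varepsilon\sqrt m\le E\langle PY,\Theta\rangle\le w(T)+\sqrt{2rm},$$
where Jensen's inequality gives $Eh_T(PY)\le w(T)$. The infimum of $w(T)$ is at most $4\varepsilon\sqrt r\,(2r/n)^\beta$. For large $a$ we conclude that $m\le Cr(r/n)^{2\beta}$, whence $s_\beta\le Cr$. ∎

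The corollary covers the balls of all symmetric vector norms and all unitarily invariant matrix norms. For $K_0$ and $C\le\varepsilon\le c\sqrt n$, the entropy $H(\varepsilon)$ is $n/\varepsilon^2$ up to logarithms [Sch84]. So $\mathcal R(K_0)$ is $n^{3/5}$ and $\mathcal P(K_0)$ is $n^{2/3}$, again up to logarithms.

### 3.3. Code length versus estimation error

For $n\ge2$ there is an orthogonal projection $Q$ of rank $\lceil\sqrt n\rceil$ such that $|y|\le Cn^{-1/4}\sqrt{\log n}\,\|y\|_1$ on $\ker Q$ [GG84]. Put $K_1=(I+nQ)K_0$ and $F=\operatorname{range}Q$.

Residual widths do not increase under linear contractions. Hence $g(K_1)\ge g(K_0)$, and $\mathcal L(K_1)$ is at least $n^{3/5}$ up to logarithms.

Now let $\theta=(I+nQ)y\in K_1$ with $|\theta|\le n$. Then $|Qy|\le1$, so $\|y-Qy\|_1\le2\sqrt n$ and $\operatorname{dist}(\theta,F)^2\le C\sqrt n\log n$. In the definition of $r_{1/2}$ we may therefore use $T=\{0\}$ for $\rho\le n$ and $T=K_0$ for $\rho>n$. This gives $r_{1/2}(K_1)\le C\sqrt n\log n$.

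So $\mathcal R(K_1)$ and $\mathcal P(K_1)$ are at most $\sqrt n$ up to logarithms. On this class a log-concave prior can estimate polynomially better than any log-concave prior can code.

### 3.4. Discussion of the results

The noise level is assumed known, and the priors (1) depend on $K$. We make no claim about the cost of constructing them. The powers of $\ell$ have not been optimized. Theorem 2.1 covers all compact sets, but we have not characterized estimation error for sets that are not symmetric and convex.

## Appendix A. Notation and cited results

A random vector $y$ is called *subgaussian* if $Ee^{\langle u,y\rangle}\le e^{|u|^2/2}$ for all $u$. Mutual information is written $\mathrm I(\cdot\,;\cdot)$. For a degenerate log-concave measure, densities and transport maps refer to its affine hull.

**(A1)** Linear images of log-concave measures are log-concave. For log-concave $X$, any seminorm and $p\ge1$, Borell's lemma gives $(E\|X\|^p)^{1/p}\le Cp\,E\|X\|$ [BGVV14]. A probability measure proportional to $e^{-|v-x|^2/2}\pi(dv)$, with $\pi$ log-concave, satisfies $\operatorname{Var}f\le E|\nabla f|^2$ [BL76].

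**(A2)** (McCann's displacement convexity [Vil03, Chapter 5].) Let $\mu\propto e^{-W}$, where $W-\kappa|v|^2/2$ is convex and $\kappa\ge0$. If $(X_0,X_1)$ is the optimal quadratic coupling of $\mu$ and $\nu$, then the law $\nu_s$ of $(1-s)X_0+sX_1$ satisfies
$$D(\nu_s\|\mu)\le sD(\nu\|\mu)-\tfrac\kappa2s(1-s)W_2^2(\mu,\nu),\qquad0\le s\le1.$$

**(A3)** If $X$ is centered and log-concave with covariance at most $I$, then $E\|X\|\le C\log(3n)\,E\|G\|$ for every seminorm. This is [EL14, Theorem 1], whose third moment parameter is at most $C\sqrt{\log(3n)}$ by the Poincaré inequality of [Kla23].

**(A4)** (The slicing theorem [KL25].) A log-concave density on $\mathbb R^d$ with covariance at least $\sigma^2I$ is bounded by $(C/\sigma)^d$.

**(A5)** (Talagrand's comparison theorem [Tal14].) If $y$ is subgaussian and $T=-T$ is compact, then $Eh_T(y)^2\le Cw(T)^2$. We also use Sudakov's inequality: $N$ points that are $\varepsilon$-separated have width at least $c\varepsilon\sqrt{\log N}$.

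**(A6)** For compact convex $T$, $(2\pi)^{-n/2}\int e^{-\operatorname{dist}(x,T)^2/2}dx\le e^{w(T)}$ [McM91, Mou23].

**(A7)** (Poisson functional representation [LE18].) A pair $(X,y)$ can be realized with $y=y_\tau$, where $y_1,y_2,\dots$ are independent copies of $y$, the sequence is independent of $X$, and the random index satisfies $E\log\tau\le\mathrm I(y;X)+2$.

**(A8)** (The Gibbs variational inequality.) $E_\nu f\le D(\nu\|\mu)+\log E_\mu e^f$. In particular, if $\mu$ is subgaussian, the mean of $\nu$ has squared length at most $2D(\nu\|\mu)$.

## Appendix B. The width of a set of means

We prove Proposition 2.3. Assume that $\mu$ is centered and $\sigma=1$, and put $L=\log(3nq)$.

*Step 1: bounded densities.* We may assume $\nu_j\le e^{4q}\mu$. Indeed, fix a direction $u$ in which $\mu$ is not degenerate, and put $\varphi(t)=-\log\mu\{\langle u,\cdot\rangle\ge t\}$. This function is convex, and $\varphi(\langle u,\cdot\rangle)$ is standard exponential under $\mu$. Jensen's inequality and (A8), applied to $\varphi/2$, give
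$$\varphi(\langle u,v_j\rangle)\le2q+2\log2\le4q.$$
Thus every closed half-space containing $v_j$ has $\mu$-measure at least $e^{-4q}$; for degenerate directions this is trivial. Conditioning $\mu$ on such half-spaces shows that $v_j$ cannot be separated from the compact convex set of means of probability measures bounded by $e^{4q}\mu$. So $v_j$ is one of these means. Only this density bound is used from now on.

*Step 2: a first estimate.* Call a pair $(y,X)$ *$k$-admissible* if $y$ is subgaussian with finitely many values, $\mathrm I(y;X)\le k$ and $E|y|^2\le k$. If $k\ge1$ and the law of $X$ is at most $e^a\mu$, we claim that
$$|E\langle y,X\rangle|\le CL(L+a)k.\tag{11}$$

Use (A7), and define the seminorm
$$\|x\|=\sup_{j:\,y_j\ne0}\frac{|\langle x,y_j\rangle|}{|y_j|\sqrt{\log(ej)}}.$$
For every sequence $(y_j)$ its Gaussian mean is at most $C$. Put $p=4L$. The density bound, (A1) at exponent $p+a$, and (A3) give $(E\|X\|^p)^{1/p}\le CL(p+a)$.

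Define $p'$ by $1/p'=1/2-1/p$. Since $E|y|^4\le Cn^2$, interpolation between the second and fourth moments gives $(E|y|^{p'})^{1/p'}\le C\sqrt k$. Apply Hölder's inequality, with exponents $p',2,p$, to
$$|\langle y,X\rangle|\le|y|\sqrt{\log(e\tau)}\,\|X\|.$$
This proves (11).

*Step 3: the starting pair.* Let $j^*$ maximize $\langle G,v_j\rangle$. Put $y=E[G|j^*]$, and draw $X$ from $\nu_{j^*}$. By Jensen's inequality and (A8) this pair is $2q$-admissible, and $E\langle y,X\rangle=w(\{v_j\})$.

Let $\nu\le e^{4q}\mu$ be the law of $X$. Let $\Phi(k)$ be the supremum of $E\langle y,X\rangle$ over all $k$-admissible pairs with $X\sim\nu$. By (11), $\Phi(2)\le CL^2q$. It remains to prove
$$\Phi(k)\le\Phi(k/2)+CL^2q\qquad(2\le k\le2q),\tag{12}$$
since at most $CL$ applications then give $\Phi(2q)\le CL^3q$.

*Step 4: reducing the information.* Take a $k$-admissible pair with $X\sim\nu$. Conditionally on $y$, couple $X$ optimally with $X_0\sim\mu$. Then $X_0$ is independent of $y$. Put $s=k/(48q)$ and $X_s=(1-s)X_0+sX$. By (A2) with $\kappa=0$,
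$$\mathrm I(y;X_s)\le s\big(\mathrm I(y;X)+D(\nu\|\mu)\big)\le6qs=k/8.$$

Given $X_s$, draw $(\tilde X_0,\tilde X)$ from the conditional law of $(X_0,X)$, independently of $y$. Then $\tilde X_0\sim\mu$ and $\tilde X\sim\nu$. Each has mutual information at most $k/8$ with $y$, and $X_s=(1-s)\tilde X_0+s\tilde X$. As $E\langle y,X_0\rangle=0$, estimate (11) with $a=0$ gives
$$E\langle y,X\rangle=E\langle y,\tilde X\rangle+\frac{1-s}sE\langle y,\tilde X_0\rangle\le E\langle y,\tilde X\rangle+CL^2q.$$

*Step 5: reducing the second moment.* As in Maurey's empirical method, let $y'$ be the average of four conditionally independent draws from the law of $y$ given $\tilde X$. It is subgaussian by convexity, and $E\langle y',\tilde X\rangle=E\langle y,\tilde X\rangle$. Moreover $\mathrm I(y';\tilde X)\le4\,\mathrm I(y;\tilde X)\le k/2$. By (A8),
$$E|y'|^2\le\frac k4+E\big|E[y|\tilde X]\big|^2\le\frac k4+2\,\mathrm I(y;\tilde X)\le\frac k2.$$
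So $(y',\tilde X)$ is $k/2$-admissible, and (12) follows. ∎

## Appendix C. The posterior covariance

We prove Proposition 2.4. Differentiation shows that $\nabla\delta=A$, and (A1) gives $A\preceq I$.

Fix $x$, and choose coordinates in which $A(x)$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_n$. If $Y$ is a centered posterior draw, then $\partial_j\partial_k\delta_i(x)=EY_iY_jY_k$. We order the indices as is done in the stochastic localization literature; see [Gua24].

Let $N_i$ be the matrix with entries $EY_iY_jY_k$ for $j,k\ge i$ and zeros elsewhere. In the Hilbert–Schmidt norm, the Cauchy–Schwarz inequality and (A1) give
$$\|N_i\|^2=E\big[Y_i\langle N_iY,Y\rangle\big]\le\sqrt{\lambda_i}\,\big(4E|N_iY|^2\big)^{1/2}\le2\lambda_i\|N_i\|.$$
Every triple of indices has a smallest member, so
$$\|\nabla^2\delta(x)\|^2\le3\sum_i\|N_i\|^2\le12\operatorname{tr}A(x)^2.$$

Let $e_d$ be the squared $L^2$ norm of the degree $d$ part of $\delta(Z)$ in its Hermite expansion. Then
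$$E|\delta(Z)|^2=\sum_de_d,\qquad E\operatorname{tr}A(Z)^2=\sum_dd\,e_d,\qquad E\|\nabla^2\delta(Z)\|^2=\sum_dd(d-1)e_d.$$
All three sums are finite, and the preceding bound gives $\sum d^2e_d\le13\sum d\,e_d$. Therefore
$$\Big(\sum_dd\,e_d\Big)^2\le\sum_de_d\cdot\sum_dd^2e_d\le13\sum_de_d\cdot\sum_dd\,e_d,$$
which is the assertion. ∎
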